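\documentclass[11pt]{article}
\usepackage[letterpaper,textwidth=16cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On a short proof of the spherically invariant\\
Rademacher--Gaussian comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Pinelis's inequality
\[
 \P(\|a_1U_1+\dots+a_nU_n\|>u)<\frac{2e^3}{9}\,\P(a\|Z_d\|>u),\qquad u\in\R.
\]
Here $d\ge1$, the $U_i$ are independent and uniform on the unit sphere of
$\R^d$, the real numbers $a_i$ are not all zero,
$a=\sqrt{(a_1^2+\dots+a_n^2)/d}$, and $Z_d$ is standard normal in $\R^d$.
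For $d\ge2$, the idea is to compare truncated third moments of the
\emph{squared} norms. That comparison holds at every real truncation level,
so that one tangent-line estimate handles all $u>0$. Neither bisubharmonic
functions nor numerical estimates of chi-square tails are needed.
\end{abstract}

A Gaussian bound on a tail probability is most useful when it holds for any
number of summands, in any dimension and at any level, with an explicit
constant. Such bounds are often obtained in two stages: one compares
generalized moments, and then converts moments into tails. The cost of the
second stage depends on which moments were chosen in the first. This note
presents a case in which a small change in that choice removes most of the
work.

Throughout, $n$ and $d$ are positive integers, $\|\cdot\|$ is the Euclidean
norm, and $z_+^k:=(\max(z,0))^k$. Let $U,U_1,\dots,U_n$ be independent random
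vectors uniform on the unit sphere of $\R^d$, and let $Z_d$ be a standard
normal vector in $\R^d$. For real $a_1,\dots,a_n$, put
\[
 S:=a_1U_1+\dots+a_nU_n,\qquad a:=\sqrt{(a_1^2+\dots+a_n^2)/d}.
\]
We are concerned with the inequality
\begin{equation}\label{eq:main}
 \P(\|S\|>u)\le c\,\P(a\|Z_d\|>u)\quad\text{for all real }u.
\end{equation}

When $d=1$, the $U_i$ are random signs. In this case, building on work of
Eaton \cite{eaton70,eaton74}, Pinelis \cite{pin94} proved \eqref{eq:main} with
\begin{equation}\label{eq:c}
 c=2e^3/9=4.46\dots.
\end{equation}
Bobkov, G\"otze and Houdr\'e \cite{BGH} found an inductive proof with
$c\approx12.01$, and Bentkus and Dzindzalieta \cite{BD} determined the best
constant, $3.17\dots$. Oleszkiewicz conjectured that \eqref{eq:main} holds in
all dimensions with a universal $c$. Nayar and Tkocz \cite{NT} confirmed this
by induction, with $c=397$. Pinelis \cite{pin16} then noted that their argument
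can yield $c=e^2$ for $d\ge2$, and he reached the value \eqref{eq:c} for all
$d$ by another route.

That route is the closest antecedent of ours. Its first stage is the comparison
\begin{equation}\label{eq:h}
 \E h(\|S\|)\le\E h(a\|Z_d\|)
\end{equation}
for even functions $h$ with a convex second derivative. This is deduced from
two theorems of Baernstein and Culverhouse \cite{BC} on bisubharmonic
functions, together with lemmas from \cite{pin94}. The second stage is the
proof of \cite[Theorem~2.4]{pin94}. With $a=1$, it treats separately the ranges
\[
 0\le u\le\sqrt d,\qquad \sqrt d\le u\le\mu_d,\qquad u\ge\mu_d,
 \qquad\text{where }\mu_d:=\E\|Z_d\|^3/\E\|Z_d\|^2,
\]
and it requires estimates of the chi distribution that are uniform in $d$.

The ranges arise because the main test functions there, $h(r)=(|r|-s)_+^3$, are
admissible only for $s\ge0$. This restriction cannot simply be dropped. For
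$n=1$ and $a=1$ one has $\|S\|=\sqrt d>\E\|Z_d\|$, so that \eqref{eq:h} fails
for these functions as $s\to-\infty$. The observation behind this note is that
the functions $(r^2-s)_+^3$ are admissible for \emph{every} real $s$, while the
\emph{square} of $\|Z_d\|$ still has a log-concave density if $d\ge2$. This
leads to a one-page proof of the main theorem of \cite{pin16}.

\begin{theorem}[Pinelis \cite{pin16}]\label{th}
For all $n$, $d$ and $a_1,\dots,a_n$, inequality \eqref{eq:main} holds with
$c=2e^3/9$. If the $a_i$ are not all zero, it is strict for every real $u$.
\end{theorem}

The proviso is necessary: if $a=0$ and $u\ge0$, both sides vanish. The theorem
rests on two lemmas, both proved below from first principles.

\begin{lemma}\label{lem:1}
Let $s$ be any real number. Suppose that $f(x)=(\|x\|^2-s)_+^3$ for
$x\in\R^d$, or that $d=1$ and $f(x)=(x-s)_+^3$. Then $\E f(S)\le\E f(aZ_d)$.
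\end{lemma}

\begin{lemma}\label{lem:2}
Let $\eta$ be a random variable whose density $p$ is positive and log-concave
on an interval $(m,\infty)$, where $-\infty\le m<\infty$, and zero elsewhere.
If a random variable $\xi$ satisfies
\[
 \E(\xi-s)_+^3\le\E(\eta-s)_+^3\quad\text{for all real }s,
\]
then $\P(\xi>y)<\frac{2e^3}9\P(\eta>y)$ for all real $y$.
\end{lemma}

The techniques behind the lemmas are known. Lemma~\ref{lem:1} is a special case
of the moment comparisons in \cite{eaton70,pin94,pin16}. Convexity in the
squared radius, followed by Jensen's inequality, is used in
\cite{eaton70,pin94} for signs and in \cite{KK,BC} for spheres; see the account
in \cite[Section~2.1]{JTT}. The restriction to lines is used in
\cite{pin94,pin16}. Lemma~\ref{lem:2} is, up to strictness, a case of
\cite[Theorem~3.11]{pin98}, and its tangent-line argument also appears in
\cite[Lemma~8]{CLT}. What appears to be new is the use of the squared norm,
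which lets the two lemmas be joined directly.

\begin{proof}[Proof of Lemma~\ref{lem:1}]
Fix $x\in\R^d$ and a unit vector $v$, and let $\phi(r):=f(x+rv)$ for $r\in\R$.
Then $\phi$ is twice continuously differentiable, and we claim that $\phi''$ is
convex. For the second choice of $f$ this is clear, as
$\phi''(r)=6(x+rv-s)_+$. For the first, $\phi(r)=(w+b)_+^3$ with
$w:=(r+x\cdot v)^2$ and $b:=\|x\|^2-(x\cdot v)^2-s$, so that
\[
 \phi''(r)=24\,w\,(w+b)_++6\,(w+b)_+^2.
\]
Each term is a product of nonnegative nondecreasing convex functions of
$w\ge0$, and hence is nondecreasing and convex in $w$. Since $w$ is convex in
$r$, the claim follows.

The function $r\mapsto\phi''(r)+\phi''(-r)$ is thus even and convex, and so it
is nondecreasing on $[0,\infty)$. Therefore
\[
 \frac{d}{dt}\big[\phi(\sqrt t\,)+\phi(-\sqrt t\,)\big]
 =\frac{\phi'(\sqrt t\,)-\phi'(-\sqrt t\,)}{2\sqrt t}
 =\frac12\int_0^1\big[\phi''(\theta\sqrt t\,)+\phi''(-\theta\sqrt t\,)\big]\,d\theta
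\]
is nondecreasing in $t>0$. Averaging over $v=U$ and using the symmetry of $U$,
we see that $F(t):=\E f(x+\sqrt t\,U)$ is convex on $[0,\infty)$.

The direction of $Z_d$ is uniform and independent of $\|Z_d\|$, and
$\E\|Z_d\|^2=d$. So, for any real $\alpha$, Jensen's inequality gives
\begin{equation}\label{eq:swap}
 \E f(x+\alpha U)=F(\alpha^2)\le\E F\big(\alpha^2\|Z_d\|^2/d\big)
 =\E f\big(x+\alpha Z_d/\sqrt d\,\big).
\end{equation}
Let $G_1,\dots,G_n$ be copies of $Z_d$, independent of each other and of the
$U_i$. Conditioning on the other summands and using \eqref{eq:swap}, replace
$a_iU_i$ by $a_iG_i/\sqrt d$ for $i=1,\dots,n$ in turn. No step decreases the
expectation of $f$, and the final sum has the law of $aZ_d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:2}]
Let $q(z):=\P(\eta>z)$, which is positive for all real $z$. We may assume that
$y>m$ and $\P(\xi>y)>0$, the other cases being trivial. Since $p$ is
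log-concave,
\[
 \frac{q(z)}{p(z)}=\int_0^\infty\frac{p(z+w)}{p(z)}\,dw
\]
is nonincreasing in $z>m$. Thus the continuous function $-\log q$, which
vanishes for $z\le m$, has the positive nondecreasing derivative $p/q$ for
$z>m$. Hence it is convex on $\R$. Its tangent line at $y$, of slope
$\lambda:=p(y)/q(y)>0$, gives
\[
 q(z)\le q(y)\,e^{-\lambda(z-y)}\quad\text{for all real }z.
\]
Take $s:=y-3/\lambda$, which may be negative. On the event $\{\xi>y\}$ we have
$\xi-s>3/\lambda$, whence
\begin{align*}
 \frac{27}{\lambda^3}\,\P(\xi>y)<\E(\xi-s)_+^3\le\E(\eta-s)_+^3
 &=\int_0^\infty3w^2q(s+w)\,dw\\
 &\le e^3q(y)\int_0^\infty3w^2e^{-\lambda w}\,dw
 =\frac{6e^3}{\lambda^3}\,q(y).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th}]
The case $a=0$ is trivial, so by scaling let $a=1$. If $u\le0$, the right-hand
side of \eqref{eq:main} equals $c>1$. Let $u>0$. For $d\ge2$, the density of
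$\|Z_d\|^2$ is proportional to $z^{d/2-1}e^{-z/2}$ on $(0,\infty)$, and so it
is log-concave. By Lemma~\ref{lem:1}, we may apply Lemma~\ref{lem:2} with
$(\xi,\eta,y)=(\|S\|^2,\|Z_d\|^2,u^2)$, which gives the strict form of
\eqref{eq:main}. For $d=1$, apply it with $(\xi,\eta,y)=(S,Z_1,u)$ and double
both sides, using the symmetry of $S$ and $Z_1$.
\end{proof}

As in \cite{NT,pin16}, the radii may be random.

\begin{corollary}
Let $X_1,\dots,X_n$ be spherically invariant random vectors in $\R^d$, not all
almost surely zero, such that $X_1,\dots,X_n,Z_d$ are independent. Then, for
all real $u$,
\[
 \P(\|X_1+\dots+X_n\|>u)<\frac{2e^3}9\,
 \P\Big(\sqrt{(\|X_1\|^2+\dots+\|X_n\|^2)/d}\;\|Z_d\|>u\Big).
\]
\end{corollary}

Indeed, given $\|X_i\|=a_i$ for all $i$, the sum has the law of $S$. So
Theorem~\ref{th} applies conditionally, and it gives a strict inequality on an
event of positive probability.

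The same argument covers certain matrix coefficients, a direction suggested in
\cite[Section~4.2]{CLT}. Let $A_1,\dots,A_n$ be real $k\times d$ matrices, not
all zero, such that every nonzero eigenvalue of $\sum_iA_iA_i^T$ has
multiplicity at least $2$. Put $W:=\sum_iA_iG_i/\sqrt d$. Then
\begin{equation}\label{eq:matrix}
 \P(\|A_1U_1+\dots+A_nU_n\|>u)<\frac{2e^3}9\,\P(\|W\|>u)
 \quad\text{for all real }u.
\end{equation}
To see this, note that the proof of \eqref{eq:swap} used only that $f$ grows at
most polynomially and has a convex second derivative along every line. For each
$z\in\R^k$, the function $x\mapsto(\|z+A_ix\|^2-s)_+^3$ inherits both
properties. Replacing the summands one at a time therefore gives the moment
hypothesis of Lemma~\ref{lem:2} for $\xi=\|\sum_iA_iU_i\|^2$ and
$\eta=\|W\|^2$. Moreover, $\eta$ is a sum of independent positive multiples of
chi-square variables, each with at least two degrees of freedom. A convolution
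of log-concave densities is log-concave \cite{prekopa}, so Lemma~\ref{lem:2}
yields \eqref{eq:matrix}.

For $d=1$, inequality \eqref{eq:matrix} contains the bound of
\cite[Theorem~2.4]{pin94} for random signs with vector coefficients whose Gram
matrix is an orthogonal projection of rank at least $2$. The case of rank $1$
is Theorem~\ref{th} with $d=1$.

\begin{thebibliography}{99}

\bibitem{BC}
Baernstein, A., II and Culverhouse, R.~C. (2002). Majorization of sequences,
sharp vector Khinchin inequalities, and bisubharmonic functions.
\emph{Studia Math.} \textbf{152} 231--248.

\bibitem{BD}
Bentkus, V.~K. and Dzindzalieta, D. (2015). A tight Gaussian bound for weighted
sums of Rademacher random variables. \emph{Bernoulli} \textbf{21} 1231--1237.

\bibitem{BGH}
Bobkov, S.~G., G\"otze, F. and Houdr\'e, C. (2001). On Gaussian and Bernoulli
covariance representations. \emph{Bernoulli} \textbf{7} 439--451.

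\bibitem{CLT}
Chasapis, G., Liu, R. and Tkocz, T. (2022). Rademacher--Gaussian tail
comparison for complex coefficients and related problems.
\emph{Proc. Amer. Math. Soc.} \textbf{150} 1339--1349. arXiv:2106.02421.

\bibitem{eaton70}
Eaton, M.~L. (1970). A note on symmetric Bernoulli random variables.
\emph{Ann. Math. Statist.} \textbf{41} 1223--1226.

\bibitem{eaton74}
Eaton, M.~L. (1974). A probability inequality for linear combinations of
bounded random variables. \emph{Ann. Statist.} \textbf{2} 609--613.

\bibitem{JTT}
Jakimiuk, J., Tang, C. and Tkocz, T. (2025). Khinchin inequalities for uniforms
on spheres with a deficit. arXiv:2506.22040.

\bibitem{KK}
K\"onig, H. and Kwapie\'n, S. (2001). Best Khintchine type inequalities for
sums of independent, rotationally invariant random vectors.
\emph{Positivity} \textbf{5} 115--152.

\bibitem{NT}
Nayar, P. and Tkocz, T. (2018). A multidimensional analogue of the
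Rademacher--Gaussian tail comparison. \emph{Proc. Amer. Math. Soc.}
\textbf{146} 413--419. arXiv:1602.07995.

\bibitem{pin94}
Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test
under a symmetry condition. \emph{Ann. Statist.} \textbf{22} 357--368.

\bibitem{pin98}
Pinelis, I. (1998). Optimal tail comparison based on comparison of moments. In
\emph{High Dimensional Probability (Oberwolfach, 1996)}. Progr. Probab.
\textbf{43} 297--314. Birkh\"auser, Basel.

\bibitem{pin16}
Pinelis, I. (2016). On a multidimensional spherically invariant extension of
the Rademacher--Gaussian comparison. \emph{Electron. Commun. Probab.}
\textbf{21}, Paper No.~67. arXiv:1603.04841.

\bibitem{prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)} \textbf{34} 335--343.

\end{thebibliography}

\end{document}
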